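# A Short Proof for Lookahead-based Best Response against Mixed Opponent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that is unsure which of several finite automata it faces can plan by searching a bounded number of stages ahead. Carmel and Markovitch gave such a procedure, with a theorem stating that it finds an *almost-best response* in polynomial time. We present a simpler proof. We subtract the number reported by the search from the true utility of a strategy, and observe that the discounted difference at a node is at most an average of its values at the node's children. It therefore suffices to inspect the leaves. A direct count gives a running time linear in the number of models. The proof yields the original constant for nonnegative payoffs. For signed payoffs we show that the original constant can fail, and the same proof yields the sharp replacement.

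**Key words:** Opponent modeling, Best response, Repeated games

## 1. Introduction

Suppose that an agent meets the same opponent again and again, and has narrowed the opponent's strategy down to a few candidates. Each move earns a payoff, and may also provoke a reply that rules some candidates out. A good plan must account for both effects.

Carmel and Markovitch (1999) describe the algorithm $\epsilon$BR, which builds such a plan by a depth-limited search. Their main theorem (Theorem 1 in that paper) makes two claims:

1. The returned automaton is within $\epsilon$ of the best possible utility.
2. The computation time is polynomial.

Their proof is an induction on the depth, with a tolerance that is rescaled at every level. It distinguishes four cases: zero depth, a single model, models that agree, and models that disagree. The last case is left to the reader. The argument also identifies the number reported by the search with the utility of the returned automaton. These generally differ, so a complete proof must relate them.

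The aim of this work is a proof that is both shorter and complete. We work directly with the difference between the true utility and the reported number. One inequality for this difference covers all inner nodes, and serves for both the returned automaton and its competitors.

Section 2 fixes the notation. Section 3 describes the algorithm, proves the theorem, and shows that its constant is sharp. Section 4 concludes and discusses the earlier ideas on which the proof draws.

## 2. The Basic Framework

At each stage the player and the opponent simultaneously choose actions $a\in R_i$ and $b\in R_j$ from finite sets, and the player receives $u(a,b)$. Payoffs are discounted by $0<\gamma<1$. A *history* $h$ is a sequence of $|h|$ joint moves. We write $\lambda$ for the empty history and $hab$ for $h$ followed by $(a,b)$. A *strategy* $s$ maps histories to actions.

A *model* is a finite automaton with a designated starting state. In state $q$ it plays $F(q)\in R_j$, and after the player's action $a$ it moves to $\delta(q,a)$.

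**Definition 1.** A *regular mixed strategy* consists of $k$ models, called its *set of support*, with positive prior probabilities. The opponent draws one model and follows it throughout the game.

Let $S(h)$ be the set of models that, given the player's actions in $h$, produce the opponent's actions in $h$. We consider only histories for which $S(h)$ is nonempty. The *posterior* at $h$ is the prior conditioned on $S(h)$, and $Pr(b\mid h)$ is the posterior probability that the opponent's next action is $b$.

Let $V_s(h)$ be the expected discounted sum of payoffs, under this posterior, from playing $s$ after $h$, with the first of these payoffs undiscounted. Separating the first stage gives

$$V_s(h)=\sum_b Pr(b\mid h)\,\big[u(a,b)+\gamma V_s(hab)\big],\qquad a=s(h). \tag{1}$$

All sums over $b$ omit actions of probability zero. Equation 1 is the recursion by which Carmel and Markovitch define their utility $\hat U_i^{ds}$, so the utility of $s$ is $V_s(\lambda)$.

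**Definition 2.** A strategy $A$ is an *$\epsilon$-best response* if $V_s(\lambda)-V_A(\lambda)\le\epsilon$ for every strategy $s$.

Every $V_s(h)$ lies in the interval $[L,H]$, where

$$L=\frac{\min(0,\min u)}{1-\gamma},\qquad H=\frac{\max(0,\max u)}{1-\gamma}.$$

Let $W=H-L$, and assume $W>0$, since otherwise all payoffs are zero. For nonnegative payoffs, $W$ is exactly the constant $U_{max}=\max u/(1-\gamma)$ of the original theorem. Subsection 3.3 shows that $W$ must take its place when payoffs can be negative.

As in the original analysis, the stage game and $\gamma$ are fixed. We measure time in arithmetic and other elementary operations.

## 3. Lookahead against a Mixed Model

### 3.1. The algorithm

The algorithm searches the tree of histories to a depth limit $d$. At depth $d$ it returns a constant automaton $A^0$ and reports the number $0$. If only one model remains at a smaller depth, it calls the subroutine PureBR, which returns an exact best response to that model together with its utility. Every other node is an *inner node*, where the algorithm reports

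$$U(h)=\max_a\sum_b Pr(b\mid h)\,\big[u(a,b)+\gamma U(hab)\big]. \tag{2}$$

Figure 1 gives the pseudo-code. Each call receives from its parent the posterior and the current states of the models in $S(h)$.

```
Procedure εBR(h)
  if |h| = d then return ⟨A⁰, 0⟩
  if |S(h)| = 1 then return PureBR(the remaining model, in its current state)
  for each a, and each b with Pr(b|h) > 0
      ⟨A(hab), U(hab)⟩ ← εBR(hab)
  compute U(h) by Equation 2, and let a* be any maximizing action
  A(h) ← an automaton that plays a* and, on input b, continues as A(ha*b)
  return ⟨A(h), U(h)⟩
```

*Figure 1.* The $\epsilon$BR algorithm of Carmel and Markovitch, with calls indexed by histories.

The original listing has a separate branch for nodes where all models agree. This is Equation 2 with a single term in the sum. It also makes calls for actions of probability zero, which return immediately and receive weight zero. Thus the two listings give the same play, at the same cost up to a constant factor.

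Let $s^*$ be the strategy that plays the chosen action $a^*$ at every inner node and, from every leaf onward, follows the automaton returned there. By construction, the output $A(\lambda)$ plays exactly as $s^*$ does against each model, so the two have the same utility.

### 3.2. Correctness and complexity

Let $n$ be the number of states of the largest model, let $m=|R_i|$, and let $P(n)\ge1$ bound the cost of PureBR. The original proof takes a polynomial PureBR as given. For completeness, Subsection 3.4 supplies one with $P(n)=O(n^3)$.

**Theorem 1.** *Let $\epsilon>0$ and $\epsilon'=\epsilon/W$. For every regular mixed strategy and every nonnegative integer $d\ge\ln\epsilon'/\ln\gamma$, the algorithm $\epsilon$BR returns an $\epsilon$-best response automaton in time $O\big((d+1)\,m^d\,k\,P(n)\big)$. For the least such $d$, the time is polynomial in $1/\epsilon'$, $k$ and $n$.*

*Proof.* For any strategy $s$, define its *surplus* at a node $h$ by

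$$\Delta_s(h)=\gamma^{|h|}\big(V_s(h)-U(h)\big).$$

At an inner node, bound the maximum in Equation 2 from below by its term $a=s(h)$, and subtract from Equation 1. The stage payoffs cancel, leaving

$$\Delta_s(h)\le\sum_b Pr(b\mid h)\,\Delta_s(hab),\qquad\text{with equality for } s=s^*. \tag{3}$$

At every leaf we have

$$\Delta_s\le\gamma^dH\qquad\text{and}\qquad\Delta_{s^*}\ge\gamma^dL,$$

because $U=0$ at depth $d$, and $\Delta_s\le0=\Delta_{s^*}$ at a PureBR leaf. Averaging preserves both bounds, so (3) carries them up to the root. There,

$$V_s(\lambda)-V_{s^*}(\lambda)=\Delta_s(\lambda)-\Delta_{s^*}(\lambda)\le\gamma^dW\le\epsilon .$$

For the time, count the pairs $(h,M)$ where $h$ is a node and $M\in S(h)$. The model $M$ and the player's actions determine $h$, so there are at most $km^t$ pairs at depth $t\le d$. A node costs $O(|S(h)|)$, or $P(n)$ if it calls PureBR, and hence $O(P(n))$ per pair. Summing over $t$ gives the stated bound. If $\epsilon'\ge1$, the least $d$ is $0$. Otherwise it is $\lceil\ln\epsilon'/\ln\gamma\rceil$, and $m^d\le m\,(1/\epsilon')^{\ln m/\ln(1/\gamma)}$. $\square$

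The restriction on $d$ in the last sentence of the theorem is implicit in the original, whose proof takes $(|R_i||R_j|)^d$ to be polynomial in $1/\epsilon'$. Our count replaces this quantity by $k|R_i|^d$ per level, so the degree of the polynomial does not depend on the number of opponent actions.

### 3.3. An example

The following game shows that the bound $\gamma^dW$ is sharp. Fix $d\ge1$ and numbers $\alpha\le0<\eta\le\beta$. The player's payoffs are given in Figure 2, and $W=(\beta-\alpha)/(1-\gamma)$.

| | wait | punish | reward₁ | reward₂ |
|---|---|---|---|---|
| $x$ | $\eta$ | $\alpha$ | $\beta$ | $\beta$ |
| $y$ | $0$ | $\alpha$ | $\beta$ | $\beta$ |

*Figure 2.* A game in which the consequence of the first move can be hidden beyond the depth limit.

There are two equally likely models, and both wait for the first $d$ stages. If the player's first action was $x$, both then punish forever. Otherwise the first model plays reward₁ forever, and the second plays reward₂ forever.

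The search sees only waiting and never isolates a model, so it opens with $x$. Changing this first action to $y$ loses $\eta$ immediately and gains $\gamma^dW$ later. The returned automaton therefore loses at least $\gamma^dW-\eta$, where $\eta$ can be arbitrarily small.

In particular, take $\gamma=\eta=\frac12$, $\alpha=-1$, $\beta=1$ and $\epsilon=1$. Then $U_{max}=2$, and the original choice $\epsilon'=\epsilon/|U_{max}|$ permits $d=1$. The loss, however, is $\frac32>\epsilon$. The original statement thus needs an assumption such as nonnegative payoffs, which holds in the Prisoner's Dilemma studied there. Under that assumption Theorem 1 has the same depth condition and the same guarantee.

### 3.4. Best response against a single model

The subroutine below follows the path-and-cycle method of Papadimitriou and Tsitsiklis (1987) for deterministic decision processes.

**Proposition 1.** *A best response automaton against an $n$-state model, and its utility, can be computed in time $O(n^3)$.*

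*Proof.* A play against the model is an infinite walk on its states, where action $a$ leads from $q$ to $\delta(q,a)$ and pays $u(a,F(q))$. Let $v(q)$ be the supremum of the discounted payoffs of walks from $q$. Then

$$v(q)=\max_a\big[u(a,F(q))+\gamma v(\delta(q,a))\big].$$

Choose a maximizer $a(q)$ for each $q$. Following these choices for $t$ steps, from $q$ to some state $q_t$, earns $v(q)-\gamma^tv(q_t)$, which tends to $v(q)$. Hence the automaton that plays $a(q)$ in state $q$ and then moves to $\delta(q,a(q))$ is a best response. Its walk consists of a path of fewer than $n$ steps and a repeated cycle of at most $n$ steps.

It remains to compute $v$. Let $D_t(q,r)$ be the best discounted payoff of a $t$-step walk from $q$ to $r$, or $-\infty$ if there is none. The recursion

$$D_{t+1}(q,r)=\max_a\big[u(a,F(q))+\gamma D_t(\delta(q,a),r)\big]$$

gives all these numbers for $t\le n$ in time $O(n^3)$. Now

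$$v(q)=\max_{r,\;0\le p<n}\Big[D_p(q,r)+\gamma^p\max_{1\le c\le n}\frac{D_c(r,r)}{1-\gamma^c}\Big],$$

since every finite term is the payoff of a walk, and some term is at least the payoff of the optimal walk above. Computing the inner maximum once for each $r$ keeps the total time at $O(n^3)$. $\square$

## 4. Conclusions

The guarantee for $\epsilon$BR follows from one averaging inequality and an inspection of the leaves. Passing a bound up a finite tree is formally an induction, but its step is only the fact that an average respects the bounds on its terms. There is no changing tolerance and no distinction between agreeing and disagreeing models. The relation between the reported number and the true utility of the output is the equality case of the same inequality.

The algorithm and the theorem are due to Carmel and Markovitch (1999), and we know of no later proof written for this algorithm. Our contribution is a more economical argument and the sharp constant for signed payoffs. The tools themselves are standard.

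The usual alternative is *truncation*, which cuts the game at a finite horizon and bounds the discounted tail. It appears, for example, in Kearns *et al.* (2002) and Yorulmaz *et al.* (2026). To use it here, one must define an auxiliary game that is cut only on branches where the opponent has not been identified before depth $d$, prove that the search solves that game, and transfer the result back. The surplus argument needs neither the auxiliary game nor the optimality theorem for backward induction.

Ross *et al.* (2007) give the closest argument known to us. For lookahead in partially observable decision processes, they bound the error of the root's value estimate by discounted errors at the fringe, measured against the optimal value function. We measure against an arbitrary strategy, which lets one inequality evaluate the returned plan as well as its competitors. Subtracting a value estimate from a policy's recursion is the familiar verification step of dynamic programming (Puterman, 1994), and a similar cancellation underlies the performance difference lemma of Kakade and Langford (2002).

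Somani *et al.* (2013) and Ye *et al.* (2017) observe that a search tree generated by $k$ deterministic scenarios has $O(km^d)$ nodes. Our count is their observation, with the opponent models as scenarios.

This count relies on the models being deterministic, whereas inequality (3) uses only Equations 1 and 2. The same inequality is therefore available for richer classes of opponent models, for which the remaining tasks are to bound the size of the tree and to solve its single-model leaves.

## References

D. Carmel and S. Markovitch. Exploration strategies for model-based learning in multi-agent systems. *Autonomous Agents and Multi-Agent Systems*, 2(2):141–172, 1999.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of the Nineteenth International Conference on Machine Learning*, pages 267–274, 2002.

M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

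C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York, 1994.

S. Ross, J. Pineau, and B. Chaib-draa. Theoretical analysis of heuristic search methods for online POMDPs. In *Advances in Neural Information Processing Systems 20*, pages 1233–1240, 2007.

A. Somani, N. Ye, D. Hsu, and W. S. Lee. DESPOT: Online POMDP planning with regularization. In *Advances in Neural Information Processing Systems 26*, 2013.

N. Ye, A. Somani, D. Hsu, and W. S. Lee. DESPOT: Online POMDP planning with regularization. *Journal of Artificial Intelligence Research*, 58:231–266, 2017.

A. E. Yorulmaz, U. Aydın, and T. Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
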